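\documentclass[11pt, reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsthm, amsfonts, amsmath, amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title[Randomized systematic scan versus Glauber dynamics]{Randomized Systematic Scan versus Glauber dynamics under bounded interactions: a threshold at $n^{3/4}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

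\begin{abstract}
In each round, the randomized systematic scan picks $k$ of the $n$ vertices at random and updates them in a random order. We compare it with Glauber dynamics for spin systems in which the field and the total interaction at each vertex are bounded by an arbitrary constant. No monotonicity or rapid mixing is assumed. If $k=o(n^{3/4})$, then after a linear change of time the distributions of the two chains are $o(1)$ apart in total variation, uniformly in the time and the starting state. Hence their mixing times, counted in updates, have the same order, and one has cutoff if and only if the other does. The condition on $k$ is necessary for the distributions to agree, already for a ferromagnetic Ising model. For $k\ge n^{3/4+\delta}$ we construct mean-field systems with bounded multi-spin interactions whose two mixing times differ by a power of $n$, in either direction.
\end{abstract}

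\maketitle

{\footnotesize
\noindent {\em 2020 Mathematics Subject Classification.} Primary: 60J10; Secondary: 60K35, 82C20.

\noindent {\em Keywords and phrases.} Glauber dynamics, systematic scan, Ising model, cutoff, relative entropy.
}

\section{Introduction}

Most sharp results on the mixing of the Ising model assume that the updated vertices are chosen independently. Simulations often avoid repeating a vertex, and for such rules the results have had to be proved again, one model and one temperature regime at a time. For the randomized systematic scan of Jeon \cite{Jeo23}, we give a general principle that transfers them, and we find the scan length at which it stops working.

Let $V$ be a set of $n$ vertices, let $\Sigma$ be a finite set of at least two spins, and let $\pi$ be a positive probability measure on $\Omega=\Sigma^V$. An \emph{update} at $v$ resamples the spin at $v$ from its conditional law $\pi_v(\cdot\mid\sigma)$ given the other spins. A \emph{round} of the randomized systematic scan of length $k$ draws a uniform sequence of $k$ distinct vertices and updates them in that order. Different rounds use independent sequences. Write $Q_k$ for the transition matrix of a round. Then $P:=Q_1$ is the Glauber dynamics, and $Q_n$ sweeps the system along a fresh random permutation.

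We measure convergence by
\[
d_k(t):=\max_{\sigma\in\Omega}\|Q_k^t(\sigma,\cdot)-\pi\|_{TV},\qquad \tmix^{(k)}:=\min\{t: d_k(t)\le 1/4\}.
\]
A sequence of such chains has \emph{cutoff} at $t_n$ with window $w_n=o(t_n)$ if $d_k(t_n-aw_n)\to1$ and $d_k(t_n+aw_n)\to0$ when first $n\to\infty$ and then $a\to\infty$.

Jeon asked whether \emph{scanning preserves the order of the mixing time and the presence of cutoff}. For the complete graph, \cite{Jeo23} treats high temperature with $k=o(n^{1/3})$, the critical point with $k=o(n^{1/4})$, and a restricted low temperature chain with $k=o(n^{1/2})$. We study the question in the following class.

\begin{definition}\label{def:bounded}
The measure $\pi$ is \emph{$B$-bounded} if $\pi_v(a\mid\sigma)\ge e^{-B}$ for all $v,a,\sigma$, and there is a symmetric non-negative matrix $J$, with zero diagonal and row sums at most $B$, such that
\[
|\log\pi_v(a\mid\sigma)-\log\pi_v(a\mid\tau)|\le J_{vw}\qquad\text{whenever $\sigma$ and $\tau$ differ only at $w$.}
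\]
\end{definition}

An Ising model with couplings $\beta_{vw}$ of any signs and fields $h_v$ is $(4B_0+1)$-bounded if $|h_v|+\sum_w|\beta_{vw}|\le B_0$ for every $v$. The class therefore contains the Curie--Weiss model and the Ising model on every graph of bounded degree, at every fixed temperature and with any boundary condition. It also contains the corresponding Potts models. It excludes hard constraints and the Sherrington--Kirkpatrick model.

The time change is given by the mean number of independent draws needed to see $k$ distinct vertices,
\[
\kappa:=\sum_{j=0}^{k-1}\frac{n}{n-j}.
\]
We write $[x]$ for a nearest integer to $x$.

\begin{theorem}\label{thm:main1}
For every $B$ there is a constant $C$ such that, for every $B$-bounded measure and every $1\le k\le n$,
\[
\sup_{t\ge0}\,\max_{\sigma\in\Omega}\big\|Q_k^t(\sigma,\cdot)-P^{[\kappa t]}(\sigma,\cdot)\big\|_{TV}\le C\Big(\frac{k^2}{n^{3/2}}+\sqrt{\frac kn}\Big).
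\]
\end{theorem}

The bound does not deteriorate with $t$, even when the mixing time is exponential in $n$. In comparison, a coupling that waits for the first repeated vertex lasts only about $n/k^2$ rounds.

\begin{corollary}\label{cor:main}
Consider a sequence of $B$-bounded measures with $B$ fixed, and let $k=o(n^{3/4})$. Then $\sup_t|d_k(t)-d_1([\kappa t])|\to0$ and $k\,\tmix^{(k)}\asymp\tmix^{(1)}$. The scan has cutoff if and only if the Glauber dynamics does. Cutoff at $t_n$ with window $w_n\ge k$ for the Glauber dynamics corresponds to cutoff at $t_n/\kappa$ with window $w_n/\kappa$ for the scan.
\end{corollary}

If $k$ is not $o(n^{3/4})$, then in general no change of time matches the two distributions. Let $\mathbf 1$ be the all-plus configuration.

\begin{theorem}\label{thm:main2}
Consider the zero-field Ising model with $\tanh\beta=1/2$ on the graph made of $\lfloor n/4\rfloor$ disjoint edges, all other vertices being isolated. There is an absolute constant $C$ such that, for $C\sqrt n\le k\le n$ and $t=\lfloor n/k\rfloor$,
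\[
\inf_{N\ge0}\big\|Q_k^t(\mathbf 1,\cdot)-P^N(\mathbf 1,\cdot)\big\|_{TV}\ge\frac{k^4}{k^4+Cn^3}.
\]
\end{theorem}

Within the class of Definition \ref{def:bounded}, the exponent $3/4$ is also sharp for the order of the mixing time.

\begin{theorem}\label{thm:main3}
There is an absolute constant $B$ with the following property. Fix $0<\delta\le1/4$, let $n$ be even and large enough, and let $n^{3/4+\delta}\le k\le n$. Then there is a $B$-bounded measure on $\{\pm1\}^n$ with
\[
k\,\tmix^{(k)}\ge n^{\delta/30}\,\tmix^{(1)},
\]
and another one with $\tmix^{(1)}\ge n^{\delta/30}\,k\,\tmix^{(k)}$.
\end{theorem}

The Hamiltonians in Theorem \ref{thm:main3} depend on $k$. They are smooth but not quadratic functions of two block magnetizations. We do not know whether pair interactions suffice for this theorem.

We give two applications. For the Curie--Weiss model, Levin, Luczak and Peres \cite{LLP10} proved cutoff at $[2(1-\beta)]^{-1}n\log n$ with window $n$ for $\beta<1$, and a mixing time of order $n^{3/2}$ for $\beta=1$. For fixed $\beta>1$, Ding, Lubetzky and Peres \cite{DLP09} proved cutoff at a time of order $n\log n$ for the restricted chain. When $n$ is odd, that chain is the image of the usual one under $\sigma\mapsto\operatorname{sign}(\sum_v\sigma(v))\sigma$, and the same is true for the scan. Theorem \ref{thm:main1} thus extends the three theorems of \cite{Jeo23} to $k=o(n^{3/4})$, the last one along odd $n$ and with cutoff. Next, Lubetzky and Sly \cite{LS16} proved cutoff on tori of any fixed dimension for all $\beta<\beta_c$, in continuous time, which is equivalent to cutoff in discrete time by \cite{CS13}. Hence the scan with $k=o(n^{3/4})$ has cutoff there too.

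The exponent has a simple origin. A second update at $v$ has no effect on the distribution unless a vertex interacting with $v$ was updated in between. So, to first order in $k/n$, forbidding repetitions only speeds up time. What remains has relative size $(k/n)^2$, and it competes with fluctuations of size $n^{-1/2}$. The main difficulty is to keep this error from accumulating. We charge it to the entropy that the scan dissipates, which is $O(n)$ over the entire evolution.

Section 2 collects the tools. Theorems \ref{thm:main1}, \ref{thm:main2} and \ref{thm:main3} are proved in Sections 3, 4 and 5. A Harnack inequality that is valid at all temperatures is proved in the Appendix, Section 6.

\subsection{Background and previous research}

The comparison of systematic and random updates is listed as an open problem in \cite{LP17}. Dyer, Goldberg and Jerrum \cite{DGJ08} proved rapid mixing of scans under Dobrushin conditions. Peres and Winkler \cite{PW13} compared update schemes for monotone systems, with logarithmic or polynomial losses. Blanca and Rafid proved cutoff for the deterministic scan of the high temperature mean-field Potts model \cite{BR26a}, and optimal mixing on graphs of bounded degree under approximate tensorization of entropy \cite{BR26b}. For general measures, a fixed scan order can be polynomially slower or faster than random updates \cite{RR15, HDMR16}, and Gaitonde and Mossel \cite{GM24} proved polynomial comparisons in both directions. These works concern deterministic orders, which we do not treat. Their comparisons lose constant or larger factors, so they cannot transfer cutoff.

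Perturbation bounds for Markov chains usually rest on a mixing assumption, as in \cite{Mit05, LSZ26}. Without one, Ding and Peres \cite{DP13} and Hermon and Peres \cite{HP18} showed that small changes of edge weights can alter the order of the mixing time, and \cite{HP18} shows that $o(1)$ changes can create cutoff. Theorem \ref{thm:main3} uses their idea of placing slow regions where only one of two chains goes. It also uses the modified equations of numerical analysis \cite{HLW06}, which were applied to random shuffling in \cite{SDBD21}.

Three ingredients of Theorem \ref{thm:main1} have close relatives. Lemma \ref{lem:entropy} is a discrete form of the relative entropy computation of \cite{Yau91, BRS16}. Lemma \ref{lem:smooth} follows the semigroup proof of reverse Poincar\'e inequalities \cite{BGL14}. Moving one update through a scan and charging the errors to dissipated entropy resembles the peeling argument of \cite{BR26b}.

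\section{Preliminaries}

In Sections 2, 3 and 6 the measure $\pi$ is $B$-bounded, and $c,C$ are positive constants that depend only on $B$. Put $b=e^{-B}$ and $\epsilon=k/n$. Theorem \ref{thm:main1} is trivial when $\epsilon$ is bounded below, so we assume that $\epsilon$ is smaller than a suitable constant depending on $B$. In particular $n$ is large.

Write $\sigma\sim\tau$ if the two configurations differ in at most one vertex. Definition \ref{def:bounded} gives $|\Sigma|\le1/b$ and $b^n\le\pi(\sigma)\le(1-b)^n$, as well as $\pi(\tau)\ge b\,\pi(\sigma)$ for $\sigma\sim\tau$. We write $\pi[f]$ for the mean of $f$. All densities are taken with respect to $\pi$. For probability densities $f,g$ let
\[
\Ent g=\pi[g\log g],\qquad H(g\,|\,f)=\pi\Big[g\log\frac gf\Big]=\sup_{\psi:\Omega\to\mathbb R}\big\{\pi[g\psi]-\log\pi[fe^\psi]\big\}.
\]

Let $P_v$ be the matrix of an update at $v$. It is an orthogonal projection in $L^2(\pi)$, so it also describes the action of the update on densities. Set $D_v=I-P_v$ and $\mathcal L=\sum_vD_v$, so that $P=I-\mathcal L/n$. A \emph{word} is a sequence $\bu=(u_1,\dots,u_j)$ of distinct vertices, and $P_\bu=P_{u_j}\cdots P_{u_1}$.

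For $A\subset V$, let $[\sigma]_A$ be the set of configurations that agree with $\sigma$ outside $A$. Define
\[
M_Af(\sigma)=\sum_{\tau\in[\sigma]_A}|f(\tau)|,\qquad \nabla_vf(\sigma)=\max_{\tau,\tau'\in[\sigma]_v}|f(\tau)-f(\tau')|,\qquad\Gamma(f)=\sum_v(\nabla_vf)^2 .
\]
We only use $|A|\le2$. In that case $M_AM_Af\le CM_Af$, and $\pi[gM_Af]\le C\pi[fM_Ag]$ for $f,g\ge0$.

\begin{lemma}\label{lem:local}
(i) If the word $\bu$ avoids $A$, $|A|\le2$ and $f\ge0$, then $P_\bu M_Af\le e^{2B}M_AP_\bu f$.

(ii) For $v\ne w$ and any $f$,
\[
|(P_wP_v-P_vP_w)f|\le CJ_{vw}\,M_{\{v,w\}}\big(|D_vf|+|D_wf|\big).
\]
\end{lemma}

\begin{proof}
(i) A non-zero entry $P_\bu(\sigma,\tau)$ is a product of conditional probabilities, one for each vertex of $\bu$. If the spins on $A$ are changed in the same way in $\sigma$ and $\tau$, the entry changes by a factor of at most $\exp(\sum_{u\in\bu}\sum_{w\in A}J_{uw})\le e^{2B}$. Summing over the spins on $A$ gives the claim.

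(ii) Work on $[\sigma]_{\{v,w\}}$. If both updates used the laws $\pi_v(\cdot\mid\sigma)$ and $\pi_w(\cdot\mid\sigma)$ everywhere on this set, they would commute. This replacement changes each matrix entry by at most $J_{vw}$. So the commutator has entries $O(J_{vw})$, and it annihilates constants. Finally, the oscillation of $f$ on the set is at most $M_{\{v,w\}}(|D_vf|+|D_wf|)(\sigma)$, because $f(\tau)-f(\tau')=D_uf(\tau)-D_uf(\tau')$ when $\tau,\tau'$ differ only at $u$.
\end{proof}

Fix a starting configuration. Let $X_t$ be the scan after $t$ rounds. As in \cite{Jeo23}, let $Y_s$ be the \emph{intermediate state} after $s$ single updates, so that $Y_{kt}=X_t$. Let $g_s$ be the density of $Y_s$. We shall compare the step from $g_s$ to $g_{s+1}$ with the matrix
\[
K_s:=I-\frac{\mathcal L}{n-j},\qquad j=s\bmod k.
\]
The matrices $K_s$ are reversible Markov kernels, and they commute. They satisfy $K_s\le2P$ entrywise, $K_s(\sigma,\sigma)\ge b/2$, and $K_s(\sigma,\tau)\ge b/n$ for $\sigma\sim\tau$. Consequently, for $K=K_s$,
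\begin{equation}\label{eq:var}
K(f^2)(\sigma)-Kf(\sigma)^2\ge K(\sigma,\sigma)\sum_\tau K(\sigma,\tau)(f(\tau)-f(\sigma))^2\ge\frac cn\,\Gamma(f)(\sigma).
\end{equation}

The following Harnack inequality is proved in the Appendix.

\begin{lemma}\label{lem:harnack}
There is an integer $L=L(B)$ such that the following hold for all $\sigma\sim\tau$.
\begin{enumerate}[label=(\roman*), leftmargin=*]
\item If $s\ge Ln$, then $g_s(\sigma)\le Cg_s(\tau)$.
\item If $1\le s\le Ln$, then $g_s(\sigma)\le C\frac ns\,g_s(\tau)+\rho_s(\sigma)$, for a function $\rho_s\ge0$ with $\pi[\rho_s]\le2e^{-cs}$.
\item If $\cK$ is a product of $r$ of the kernels $K_s$, with $1\le r\le n$, and $0\le f\le1$, then $\cK f(\sigma)\le C\frac nr\,\cK f(\tau)+2e^{-cr}$.
\end{enumerate}
\end{lemma}

It leads to a smoothing estimate, which will control the errors made at early times.

\begin{lemma}\label{lem:smooth}
Let $1\le r\le n$, let $\cK$ be a product of at least $2r$ of the kernels $K_s$, and let $0\le f\le1$. Then for every $\sigma$,
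\[
\sum_v\max_{\tau\sim\sigma}\nabla_v(\cK f)(\tau)\le C\,\frac{n^{3/2}}{r}.
\]
\end{lemma}

\begin{proof}
We first treat a single kernel $K=K_s$. Fix $\sigma$ and $v$, and put $u=\nabla_vf$. Let $\tau^{w,a}$ be $\tau$ with the spin at $w$ set to $a$. For $\tau\in[\sigma]_v$,
\[
Kf(\tau)=f(\tau)+\frac1{n-j}\sum_{w,a}\pi_w(a\mid\tau)\big(f(\tau^{w,a})-f(\tau)\big).
\]
Replace each $\pi_w(a\mid\tau)$ by $\pi_w(a\mid\sigma)$. Up to a term that is constant on $[\sigma]_v$, the result is a combination of $f(\tau)$ and of the values $f(\tau^{w,a})$ with $w\ne v$ and $a\ne\sigma(w)$. The coefficients are non-negative, do not depend on $\tau$, and are at most $K(\sigma,\sigma)$ and $K(\sigma,\sigma^{w,a})$ respectively. Its oscillation on $[\sigma]_v$ is therefore at most $Ku(\sigma)$. The replacement costs at most $\frac Cn\sum_wJ_{vw}\nabla_wf(\tau)$, and
\[
\nabla_wf(\tau)\le\nabla_wf(\sigma)+2u(\sigma)+2\nabla_wu(\sigma).
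\]
Put $U_w=\big(K[(\nabla_wf)^2](\sigma)\big)^{1/2}$, so that $\nabla_wf(\sigma)\le CU_w$. By \eqref{eq:var} and Cauchy--Schwarz, at $\sigma$ we have
\[
Ku+\frac Cn\sum_wJ_{vw}\nabla_wu\le Ku+\frac C{\sqrt n}\big(K(u^2)-(Ku)^2\big)^{1/2}\le\Big(1+\frac Cn\Big)U_v .
\]
Hence $\nabla_vKf(\sigma)\le(1+C/n)U_v+\frac Cn\sum_wJ_{vw}U_w$. Squaring gives
\begin{equation}\label{eq:commute}
(\nabla_vKf)^2\le\sum_w\mathsf A_{vw}\,K[(\nabla_wf)^2],\qquad \mathsf A=\Big(1+\frac Cn\Big)I+\frac CnJ .
\end{equation}
For $i\le n$, the matrix $\mathsf A^i$ has row and column sums at most $C$. In particular $\Gamma(\cK'f)\le C\,\cK'\Gamma(f)$ for every product $\cK'$ of at most $n$ kernels.

Now let $\cK'$ have exactly $r$ factors, and let $\cK'_i$ be this product with the $i$-th factor omitted. Decompose $\cK'(f^2)-(\cK'f)^2\le1$ into its $r$ one-step variances. Then \eqref{eq:var} and the last bound give $\sum_i\Gamma(\cK_i'f)\le Cn$ everywhere. The factors commute and are at most $2P$, so $\Gamma(\cK'f)\le CP\,\Gamma(\cK'_if)$ for each $i$. Averaging over $i$ yields $\Gamma(\cK'f)\le Cn/r$.

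We can thus write $\cK f=\cK''h$, where $\cK''$ has $r$ factors, $0\le h\le1$ and $\Gamma(h)\le Cn/r$. By \eqref{eq:commute} and Lemma \ref{lem:harnack}(iii),
\[
\sum_v\max_{\tau\sim\sigma}\big(\nabla_v\cK''h(\tau)\big)^2\le\sum_{v,w}(\mathsf A^r)_{vw}\Big(C\frac nr\,\cK''[(\nabla_wh)^2](\sigma)+2e^{-cr}\Big)\le C\frac{n^2}{r^2}.
\]
Cauchy--Schwarz completes the proof.
\end{proof}

Errors made at later times will be controlled by relative entropy. We use the convention $0/0=0$.

\begin{lemma}\label{lem:entropy}
There is $c_0=c_0(B)>0$ with the following property. Let $f,g,g'$ be probability densities with
\[
g'=K_sg+\frac1{n-j}\sum_v\eta_v,\qquad P_v\eta_v=0,\qquad|\eta_v|\le c_0M_vg .
\]
Then
\[
H(g'\,|\,K_sf)\le H(g\,|\,f)+\frac Cn\sum_v\pi\Big[\frac{\eta_v^2}{M_vg}\Big].
\]
\end{lemma}

\begin{proof}
Write $K=K_s$ and fix $\psi$. Apply the variational formula for $H(g\,|\,f)$ to $\log Ke^\psi$, and use $\pi[\eta_v\psi]=\pi[\eta_vD_v\psi]$. This gives
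\[
\pi[g'\psi]-\log\pi[e^\psi Kf]\le H(g\,|\,f)-\pi\big[g(\log Ke^\psi-K\psi)\big]+\frac2n\sum_v\pi\big[|\eta_v|\nabla_v\psi\big].
\]
Let $\Theta(x)=\min(x^2,|x|)$. Then $e^x-1-x\ge c\,\Theta(x)$ and $\Theta(x-y)\le4\Theta(x)+4\Theta(y)$. With $m=\log Ke^\psi(\sigma)$,
\[
m-K\psi(\sigma)=\sum_\tau K(\sigma,\tau)\big(e^{\psi(\tau)-m}-1-(\psi(\tau)-m)\big)\ge c\sum_\tau K(\sigma,\tau)\,\Theta(\psi(\tau)-m).
\]
Since $K(\sigma,\sigma)\ge b/2$, we may replace $m$ by $\psi(\sigma)$ on the right, at the cost of a constant. So the right side is at least $\frac cn\sum_v\Theta(\nabla_v\psi(\sigma))$. The function $\nabla_v\psi$ does not depend on the spin at $v$, so $\pi[g\Theta(\nabla_v\psi)]\ge b\,\pi[M_vg\,\Theta(\nabla_v\psi)]$. Finally, if $2|\eta|\le cM$, then $2|\eta|x-cM\Theta(x)\le\eta^2/(cM)$ for all $x\ge0$. Take the supremum over $\psi$.
\end{proof}

The last tool identifies the product of the $K_s$ with a power of $P$.

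\begin{lemma}\label{lem:time}
For all $t$ and $\sigma$ we have $\big\|K_0\cdots K_{kt-1}(\sigma,\cdot)-P^{[\kappa t]}(\sigma,\cdot)\big\|_{TV}\le C\sqrt\epsilon$.
\end{lemma}

\begin{proof}
Let $T=kt\ge1$, $N=[\kappa t]\ge T$ and $D=\kappa t-T\le2\epsilon T$. The matrix $R=(P-bI)/(1-b)$ is a Markov kernel, and
\[
K_s=q_sR+(1-q_s)P,\qquad q_s=\frac{1-b}{b}\cdot\frac j{n-j}.
\]
Let $F$ be a sum of independent Bernoulli variables with parameters $q_0,\dots,q_{T-1}$. Given $F$, let $W\sim\mathrm{Bin}(T-F,1-b)$ and $Z\sim\mathrm{Bin}(N-T+F,1-b)$ be independent. Then $K_0\cdots K_{T-1}=\E R^{W+F}$ and $P^N=\E R^{W+Z}$.

We have $\E F=(1-b)D/b$ and $\E(F-Z)=(1-b)(\kappa t-N)$. Also $|\kappa t-N|\le\min(1/2,D)$, so $N-T\le2D$ and $\E(F-Z)^2\le CD$. By unimodality, shifting a $\mathrm{Bin}(i,1-b)$ variable by one moves its law by at most $C/\sqrt{i+1}$ in total variation. The laws of $W+F$ and $W+Z$ are therefore within
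\[
\PP(F>T/2)+C\,T^{-1/2}\,\E|F-Z|\le C\sqrt\epsilon .\qedhere
\]
\end{proof}

\section{Main results: short scans}

In this section we prove Theorem \ref{thm:main1}. The argument has three steps.
\begin{enumerate}[leftmargin=*]
\item We show that one update of the scan equals $K_s$ up to an error of relative order $\epsilon^2$, and bound this error by the dissipation of entropy.
\item We add up the errors made after an initial period, using Lemma \ref{lem:entropy}.
\item We add up the errors made in the initial period, using Lemma \ref{lem:smooth}.
\end{enumerate}

\subsection{The error of a single update}

Let $s=kt+j$ with $0\le j<k$, and write $g=g_{kt}$. If $\bv$ is a uniform word of length $j$, then $g_s=\E P_\bv g$. The next vertex is uniform outside $\bv$, and hence
\begin{equation}\label{eq:evolution}
g_{s+1}=K_sg_s+\frac1{n-j}\sum_v\eta_{s,v},\qquad\eta_{s,v}:=\E\big[1_{\{v\in\bv\}}D_vP_\bv g\big].
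\end{equation}
Note that $P_v\eta_{s,v}=0$. Define $G_{s,v}:=\sum_wJ_{vw}M_{\{v,w\}}g_s$. It satisfies $\pi[G_{s,v}]\le C$.

\begin{proposition}\label{prop:flux}
For all $s$ and $v$,
\begin{equation}\label{eq:flux}
|\eta_{s,v}|\le C\epsilon\,M_vg_s,\qquad|\eta_{s,v}|\le C\epsilon^2G_{s,v},\qquad\eta_{s,v}^2\le C\epsilon^4G_{s,v}\Delta_{s,v},
\end{equation}
where the functions $\Delta_{s,v}\ge0$ satisfy
\begin{equation}\label{eq:budget}
\sum_{s\ge0}\frac1n\sum_v\pi[\Delta_{s,v}]\le C\Ent g_0\le Cn .
\end{equation}
\end{proposition}

\begin{proof}
We use two facts repeatedly. First, $g_{s+1}\ge b\,g_s$, because $P_vh\ge bh$ for $h\ge0$. Second, requiring a uniform word of length at most $k$ to avoid one or two more vertices at most doubles the expectation of a non-negative quantity.

The vertex $v$ occupies position $l$ of $\bv$ with probability $1/n$. Given this, deleting $v$ leaves a uniform word $\bu$ of length $j-1$ that avoids $v$. Since $P_vh\le M_vh$, Lemma \ref{lem:local}(i) gives $|D_vP_\bv g|\le M_vP_\bv g\le CM_vP_\bu g$. Moreover $\E P_\bu g\le2g_{s-1}\le Cg_s$. This proves the first bound.

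Now move the update at $v$ to the end of the word, one place at a time:
\[
P_\bv=P_vP_\bu+\sum_{r=l}^{j-1}P_{\bu_{>r}}\,(P_{u_r}P_v-P_vP_{u_r})\,P_{\bu_{<r}} .
\]
Here $\bu_{<r}$ and $\bu_{>r}$ are the parts of $\bu$ before and after position $r$. The first term contributes nothing to $\eta_{s,v}$, since $D_vP_v=0$. Each $w\ne v$ equals $u_r$ with probability $1/(n-1)$. Let $\E^{r,v,w}$ denote expectation over $\bu$ given $u_r=w$, and abbreviate
\[
A=\{v,w\},\qquad h=P_{\bu_{<r}}g,\qquad R=P_{\bu_{>r}} .
\]
The two parts of Lemma \ref{lem:local} give
\begin{equation}\label{eq:expand}
|\eta_{s,v}|\le\frac{Ck}{n^2}\sum_{r=1}^{j-1}\sum_wJ_{vw}\,\E^{r,v,w}\big[M_AR(|D_vh|+|D_wh|)\big].
\end{equation}
The density $Rh$ comes from a uniform word of length $j-2$ that avoids $A$. By Lemma \ref{lem:local}(i),
\begin{equation}\label{eq:mass}
\E^{r,v,w}[M_ARM_Ah]\le C\,M_A\,\E^{r,v,w}[Rh]\le CM_Ag_{s-2}\le CM_Ag_s .
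\end{equation}
As $|D_vh|$ and $|D_wh|$ are at most $M_Ah$, the second bound follows.

For the third bound, put $\mathcal D_vh=(D_vh)^2/P_vh$, so that $|D_vh|\le(\mathcal D_vh)^{1/2}(M_Ah)^{1/2}$. Apply Cauchy--Schwarz to the whole right side of \eqref{eq:expand}, and use \eqref{eq:mass}. This gives the claim with
\[
\Delta_{s,v}=\frac1k\sum_{r=1}^{j-1}\sum_wJ_{vw}\,\E^{r,v,w}\big[M_AR(\mathcal D_vh+\mathcal D_wh)\big].
\]

It remains to prove \eqref{eq:budget}. We have $h\le P_vh/b$, and $x\log x-x+1\ge\frac b2(x-1)^2$ on $[0,1/b]$. Hence
\[
\pi[\mathcal D_vh]\le C(\Ent h-\Ent P_vh).
\]
Let $(v_1,\dots,v_k)$ be a uniform word, and let $h_r=P_{v_r}\cdots P_{v_1}g$. Under $\E^{r,v,w}$, the word $\bu_{<r}$ is uniform among those that avoid $v$ and $w$. This description is symmetric in $v$ and $w$, and it shows that
\[
\E^{r,v,w}\pi[\mathcal D_vh]\le C\,\E[\Ent h_{r-1}-\Ent h_r\mid v_r=v].
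\]
Now use that $R$ preserves $\pi$, and that $J$ is symmetric with bounded row sums. We obtain
\[
\frac1n\sum_v\pi[\Delta_{s,v}]\le\frac Ck\big(\Ent g-\E\Ent h_k\big)\le\frac Ck\big(\Ent g_{kt}-\Ent g_{k(t+1)}\big),
\]
where the last step is the convexity of entropy. Each round contains $k$ values of $s$, so the sum over $s$ telescopes. Finally, $\Ent g_0\le Bn$.
\end{proof}

\subsection{Upper bound on the distance}

\begin{proposition}\label{prop:late}
Let $1\le s_0\le T$ and $\widetilde g_T=K_{T-1}\cdots K_{s_0}g_{s_0}$. Then
\[
H(g_T\,|\,\widetilde g_T)\le C\epsilon^4n\Big(1+\sum_{s_0\le s<\min(T,Ln)}\frac1s\Big).
\]
\end{proposition}

\begin{proof}
The first bound in \eqref{eq:flux} lets us apply Lemma \ref{lem:entropy} at each step. Thus
\[
H(g_T\,|\,\widetilde g_T)\le\sum_{s_0\le s<T}\frac Cn\sum_v\pi\Big[\frac{\eta_{s,v}^2}{M_vg_s}\Big].
\]
For $s\ge Ln$, Lemma \ref{lem:harnack}(i) gives $G_{s,v}\le CM_vg_s$. By \eqref{eq:flux} and \eqref{eq:budget}, all these $s$ together contribute at most $C\epsilon^4n$.

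For $s<Ln$, Lemma \ref{lem:harnack}(ii) gives $G_{s,v}\le C\frac nsM_vg_s+G'_{s,v}$, where $G'_{s,v}=\sum_wJ_{vw}M_{\{v,w\}}\rho_s$. The first two bounds in \eqref{eq:flux} then yield
\[
\frac{\eta_{s,v}^2}{M_vg_s}\le C\epsilon^2\,\frac{|\eta_{s,v}|}{M_vg_s}\Big(\frac nsM_vg_s+G'_{s,v}\Big)\le C\epsilon^4\frac ns\,G_{s,v}+C\epsilon^3G'_{s,v}.
\]
The mean of the right side is at most $C\epsilon^4n/s+C\epsilon^3e^{-cs}$. Sum over $s$, and note that $\epsilon^3\le\epsilon^4n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main1}]
Let $T=kt$ and $f_T=K_{T-1}\cdots K_0g_0$. By Lemma \ref{lem:time}, it is enough to prove that $\pi[|g_T-f_T|]\le C\epsilon^2\sqrt n$. Since $\eta_{0,v}=\eta_{1,v}=0$, we may assume $T\ge3$. Choose $s_0=\min(\lfloor T/3\rfloor,n)$. Then $\min(T,Ln)\le Cs_0$, so Proposition \ref{prop:late} and Pinsker's inequality give
\[
\pi[|g_T-\widetilde g_T|]\le C\epsilon^2\sqrt n .
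\]

To compare $\widetilde g_T$ with $f_T$, let $0\le\phi\le1$ and $\phi_s=K_{s+1}\cdots K_{T-1}\phi$. By \eqref{eq:evolution} and reversibility,
\[
\pi[\phi(\widetilde g_T-f_T)]=\sum_{s<s_0}\frac1{n-j}\sum_v\pi[\eta_{s,v}D_v\phi_s].
\]
For $s<s_0$, the product defining $\phi_s$ has at least $2s_0$ factors. Use the second bound in \eqref{eq:flux}, move $M_{\{v,w\}}$ onto $\nabla_v\phi_s$, and apply Lemma \ref{lem:smooth}:
\[
|\pi[\phi(\widetilde g_T-f_T)]|\le\frac{C\epsilon^2}n\sum_{s<s_0}\max_\sigma\sum_v\max_{\tau\sim\sigma}\nabla_v\phi_s(\tau)\le\frac{C\epsilon^2}{n}\cdot s_0\cdot\frac{n^{3/2}}{s_0}=C\epsilon^2\sqrt n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
The first claim follows from Theorem \ref{thm:main1}, and $\kappa=(1+o(1))k$. For small $c$, a Hamming ball of radius $cn$ has measure $o(1)$, because $\pi(\sigma)\le(1-b)^n$. Hence $d_1(\lfloor cn\rfloor)\to1$. Rounding times to multiples of $\kappa$ is therefore negligible, and any cutoff window may be enlarged to the length of one round. This gives the statements on cutoff. Finally, each chain has distance at most $1/8$ at three times its mixing time, by submultiplicativity. So for large $n$ we have $\tmix^{(1)}\le3\kappa\tmix^{(k)}+1$ and $\kappa\tmix^{(k)}\le3\tmix^{(1)}+\kappa$.
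\end{proof}

\section{Main results: distributions of long scans}

From now until the Appendix, constants are absolute and $k$ may be as large as $n$.

\begin{proof}[Proof of Theorem \ref{thm:main2}]
Let $S_1$ be the average spin of the matched vertices, and $S_2$ that of the isolated ones. We distinguish the two chains by $Z=S_1^2-S_2$.

Consider first a scan of any length $k\ge1$, and put $\epsilon=k/n$ and $\epsilon_2=\frac{k(k-1)}{n(n-1)}\le\epsilon^2$. A round updates exactly one end of a given edge with probability $2(\epsilon-\epsilon_2)$, and both ends with probability $\epsilon_2$. In these two cases the mean of the sum of the two spins is multiplied by $3/4$ and $3/8$ respectively. Therefore
\[
Q_kS_1=\Big(1-\frac\epsilon2-\frac{\epsilon_2}8\Big)S_1,\qquad Q_kS_2=(1-\epsilon)S_2 .
\]
Reveal the $k$ updates of a round one at a time. Two choices $v,v'$ of the next vertex can be coupled by exchanging $v$ and $v'$ in the rest of the word. This affects only the components of $v$ and $v'$. The martingale increments of $S_i$ are thus $O(1/n)$, and one round has conditional variance at most $C\epsilon/n$. Both eigenvalues lie in $[0,1-\epsilon/2]$. It follows that $\Var S_i(X_t)\le C/n$ for all $t$, and hence $\Var Z(X_t)\le C/n$. This includes the case $k=1$.

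For the Glauber dynamics started at $\mathbf 1$, at any time $N$,
\[
\E Z\le\frac Cn+\Big(1-\frac1n+\frac1{4n^2}\Big)^N-\Big(1-\frac1n\Big)^N\le\frac Cn .
\]
For the scan we use $(1-\epsilon/2-\epsilon^2/8)^2\ge1-\epsilon+\epsilon^3/8$. At time $t=\lfloor1/\epsilon\rfloor$ this gives
\[
\E Z\ge\Big(1-\epsilon+\frac{\epsilon^3}8\Big)^t-(1-\epsilon)^t\ge\frac{t\epsilon^3}{8}(1-\epsilon)^{t-1}\ge\frac{\epsilon^2}{16e}.
\]
So for $k\ge C\sqrt n$ the two means differ by some $\Delta\ge\epsilon^2/50$. Let $d$ be the distance between the two laws. Center $Z$ at the midpoint of its two means and apply Cauchy--Schwarz. This gives $\Delta^2\le2d\,(C/n+\Delta^2/2)$, which is the claim.
\end{proof}

\section{Main results: mixing times of long scans}

In this section we prove Theorem \ref{thm:main3}. We treat the two chains together, so the scan length is $k'\in\{1,k\}$ and $\epsilon=k'/n$. All estimates as $n\to\infty$ are uniform in $k$ and in the starting state.

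Split $V$ into halves $V_1,V_2$, and let $S(\sigma)\in[-1,1]^2$ be the pair of their magnetizations. We take
\[
\pi(\sigma)\propto\exp\Big(\frac n2\Psi(S(\sigma))\Big),
\]
where the first and second derivatives of $\Psi$ are bounded on the square by an absolute constant. An updated spin in $V_i$ has mean $\tanh h$, where $h$ is the average of $\partial_i\Psi$ over the segment joining the two possible values of $S$. Thus $\pi$ is $B$-bounded for an absolute $B$, with $J_{vw}=O(1/n)$. Put $\mathcal T=(\tanh\partial_1\Psi,\tanh\partial_2\Psi)$.

\begin{lemma}\label{lem:round}
Suppose that $S(X_0)=s$. Let $\zeta$ solve $\zeta'=\mathcal T(\zeta)-s$ with $\zeta(0)=s$. Then
\[
\E\max_{j\le k'}|S(Y_j)-\zeta(j/n)|^2\le C\epsilon/n,\qquad|\E S(X_1)-\zeta(\epsilon)|\le C\epsilon/\sqrt n .
\]
\end{lemma}

\begin{proof}
The curve $\zeta(u)=(1-u)s+\int_0^u\mathcal T(\zeta)$ stays in the square for $u\le1$. After $j$ updates, the unused vertices form a uniform set of size $n-j$, and they still carry their initial spins. So the conditional mean of $S(Y_{j+1})-S(Y_j)$ is $n^{-1}(\mathcal T(S(Y_j))-s+r_j)$, where $\|r_j\|_2\le C(n-j)^{-1/2}$. We have $n^{-1}\sum_{j<k'}\|r_j\|_2\le C\epsilon/\sqrt n$. The martingale part has increments $O(1/n)$, so the first bound follows from the inequalities of Doob and Gronwall. For the second, take expectations in the recursion and apply the first.
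\end{proof}

\subsection{A landscape that separates the two chains}

Set
\[
m=\lfloor n^{\delta/25}\rfloor,\qquad\gamma=m^{-12},\qquad\ell=\lceil\log^2n\rceil,\qquad\Psi(s)=\tfrac12|s|^2-\gamma^3U(s/\gamma).
\]
We work in the coordinates $x=(z,y)=s/\gamma$. The potential $U$ constructed below has derivatives of orders $2$ to $5$ bounded by an absolute constant, and it satisfies
\begin{equation}\label{eq:U}
|\nabla U(x)-x|\le m^2\ \text{ everywhere},\qquad\nabla U(x)=x\ \text{ for }z\ge-1 .
\end{equation}
In particular $\Psi$ has the required bounds. Define
\[
F(x)=\frac{\mathcal T(\gamma x)-\gamma x}{\gamma^2},\qquad F_q=F-q\,(DF)F,\qquad\theta=\gamma(e^\epsilon-1),\qquad p_{k'}=\gamma\,\frac{\sinh\epsilon-\epsilon}{1-e^{-\epsilon}},
\]
where $DF$ is the Jacobian matrix. We call $\theta t$ the \emph{flow time} of round $t$. For both chains, one unit of flow time consists of order $n/\gamma$ updates. We have $p_{k'}\asymp\gamma\epsilon^2$. Writing $p=p_k$, we get $p_1=o(p)$ and $p\ge cm^{38}n^{-1/2}$. On the ball $|x|\le2m^3$, the expansion of $\tanh$ shows that
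\begin{equation}\label{eq:gradient}
\|F+\nabla U\|_{C^4}\le C\gamma m^9=Cm^{-3},\qquad\|F_{p_{k'}}+\nabla U\|_{C^1}\le Cm^{-3}.
\end{equation}

\begin{lemma}\label{lem:track}
Let $x_t=S(X_t)/\gamma$, and suppose that $|x_0|\le m^3/2$. With probability $1-o(1)$ there is a piecewise smooth continuous curve $x(u)$, $0\le u\le m^4$, such that $x(0)=x_0$, $|x(u)|\le m^3/2$ and
\[
x'(u)=F_{p_{k'}}(x(u))+O(p/m).
\]
Moreover, for $\theta t\le m^4$, the value of $S/\gamma$ stays within $o(1)$ of $x(\theta t)$ throughout the round that starts at $X_t$.
\end{lemma}

\begin{proof}
Stop the chain when $|x_t|>m^3$. For a round that starts at $x$, the function $\xi=\zeta/\gamma$ satisfies $\xi(u)=x+\gamma\int_0^ue^{u-a}F(\xi(a))\,da$. Iterating this identity twice gives
\[
\xi(\epsilon)=x+\theta F(x)+\gamma^2(\epsilon e^\epsilon-e^\epsilon+1)\,(DF)F(x)+O(\gamma^3\epsilon^3m^6).
\]
The coefficient of $(DF)F$ equals $\theta^2/2-\theta p_{k'}$. So if $\varphi$ is the flow of $F_{p_{k'}}$, then $\xi(\epsilon)=\varphi_\theta(x)+O(\gamma^3\epsilon^3m^6)$.

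Let $E_t=\sum_{i<t}(x_{i+1}-\varphi_\theta(x_i))$. There are $O(m^4/(\gamma\epsilon))$ rounds. The errors in the expansion add up to $O(p/m^2)$. By Lemma \ref{lem:round}, the conditional biases add up to $O(m^{28}n^{-1/2})$, and the remaining martingale has variance $O(m^{40}/n)$. Thus $\max_t|E_t|\le p/m$ with probability $1-o(1)$.

Define $x(u)=\varphi_{u-\theta t}(x_t)-E_t$ for $\theta t\le u\le\theta(t+1)$. This curve is continuous and satisfies the stated equation. By \eqref{eq:U} and \eqref{eq:gradient}, $|x(u)|$ decreases whenever it exceeds $2m^2$, so the chain is never stopped. The last claim follows from $|\xi(u)-x|\le C\gamma m^3$, the first bound of Lemma \ref{lem:round}, and a union bound over the rounds.
\end{proof}

We now construct $U$. The coordinate $z$ will travel through $m$ stages. In each stage, the coordinate $y$ is reset to zero and then receives a small kick whose sign depends on $k'$. The kick is amplified, and $z$ is delayed if $y$ is positive.

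Let $z_i=-3-4\ell(m+1-i)$. For $1\le i\le m$, the $i$-th \emph{stage} is the strip $z_i\le z\le z_{i+1}$. Put
\[
U(z,y)=U_0(z)+\tfrac12y^2-\sum_{i=1}^mW_{a_i}(z-z_i,y).
\]
Here $U_0'(z)=z$ for $z\ge-1$, $U_0'=-1$ on $[z_1-1,-2]$, and $U_0''=1$ for $z\le z_1-2$. These pieces are joined in a fixed smooth way, so that $U_0'\le-1/2$ for $z\le-1$. The stage function is
\[
W_a(z,y)=\lambda\,w_a(z-\ell)\,y\,\omega(y)+\alpha(z)\,y^2\omega(y)+(1-m^{-2})\,R(z-3\ell)\,\chi(y).
\]
Its ingredients are smooth, and their derivatives are bounded independently of $n$.
\begin{itemize}[leftmargin=*]
\item The cutoff function $\omega$ is even, has compact support, and equals $1$ on $[-2,2]$.
\item The kick is $w_a(z)=e^{1-z}(a\varrho(z)-\varrho'(z))$, where $\varrho$ is supported in $(0,1)$ and has integral $1$.
\item The function $\alpha$ takes values in $[0,1]$ and is supported in $[\ell+2,4\ell-1]$. It equals $1$ on this interval, except within a bounded distance of the endpoints. It varies slowly enough that $|\alpha'(z)y^2\omega(y)|\le1/2$.
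\item The function $R$ is supported in $[0,4]$. It satisfies $R'\ge-1$, with equality on $[1,2]$.
\item The function $\chi$ takes values in $[0,1]$. It vanishes for $y\le0$ and equals $1$ for $y\ge1/2$.
\end{itemize}
For bounded $\lambda$ and $a_i$, all the stated conditions on $U$ hold when $n$ is large.

Let $\mathcal Y_i(a_i,q)$ be the value of $y$ at which the orbit of $F_q$ from $(z_i+\ell,0)$ reaches $z=z_i+\ell+1$. It does not depend on the parameters of the other stages.

\begin{lemma}\label{lem:kick}
For every small enough fixed $\lambda>0$ and all large $n$, there are $a_1,\dots,a_m\in[-1,1]$ with $\mathcal Y_i(a_i,p_k)=-\mathcal Y_i(a_i,p_1)\ge c_\lambda p$ for all $i$, where $c_\lambda>0$.
\end{lemma}

\begin{proof}
First replace $F$ by $-\nabla U$, and move the strip to $0\le z\le1$. For $|y|\le2$ the field is $(1+\lambda w_a'y,\,-y+\lambda w_a)$. With $y=\lambda\widehat y$, the modified equation becomes
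\[
z'=1+O(\lambda^2),\qquad\widehat y\,'=-(1+q)\widehat y+(1+q)w_a(z)-q\,w_a'(z)+O(\lambda^2).
\]
It depends smoothly on $(\lambda,a,q)$. At $\lambda=0$, integration by parts shows that the exit value of $\widehat y$ is
\[
(1+q)^2\int_0^1e^{(1+q)(z-1)}w_a(z)\,dz=(1+q)^2(a+q)\int_0^1e^{q(z-1)}\varrho(z)\,dz .
\]
This equals $a$ at $q=0$, and its $q$-derivative at $a=q=0$ is $1$. Fix a small $a_*>0$ and then a small $\lambda>0$. At $q=0$, the exit value then has opposite signs at $a=\pm a_*$, and it has positive $q$-derivative for all $|a|\le a_*$.

By \eqref{eq:gradient}, the functions $\mathcal Y_i$ converge in $C^1$ to the exit value for $-\nabla U$, uniformly in $i$, for $|a|\le a_*$ and small $q$. The intermediate value theorem gives $a_i$ with $\mathcal Y_i(a_i,p_k)+\mathcal Y_i(a_i,p_1)=0$. The difference of these two values is at least a positive constant times $p_k-p_1=(1-o(1))p$.
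\end{proof}

Fix such parameters, with $\lambda$ so small that $|\lambda w_{a_i}'(z)y\omega(y)|\le1/2$. We call the strips $3\ell\le z-z_i\le3\ell+4$ the \emph{delay zones}.

\begin{lemma}\label{lem:stage}
Consider a curve as in Lemma \ref{lem:track}. While $z\le-1$, it has $z'\ge1/3$ outside the delay zones, and $z'\ge m^{-2}/2$ inside them. If it crosses a whole stage, this takes time $O(\ell)$ when $k'=1$, and time at least $m^2/2$ when $k'=k$.
\end{lemma}

\begin{proof}
The bounds on $z'$ follow from $z'=-\partial_zU+O(m^{-3})$. Now fix a stage, and measure $z$ from $z_i$. On the intervals $[0,\ell]$ and $[\ell+1,3\ell]$ the potential is even in $y$, so the second component of $F_{p_{k'}}$ vanishes at $y=0$.

On $[0,\ell]$, \eqref{eq:gradient} therefore gives $y'=(-1+o(1))y+O(p/m)$. Crossing this interval takes time $(1+o(1))\ell$, so $y=o(p)$ at $z=\ell$. By Lemma \ref{lem:kick} and Gronwall's inequality, at $z=\ell+1$ we have $y\ge cp$ if $k'=k$, and $y\le-cp$ if $k'=1$.

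On $[\ell+1,3\ell]$ and for $|y|\le2$, we have $y'=(2\alpha(z)-1+o(1))y+O(p/m)$. It takes a bounded time to reach $\alpha=1$. During that time $y$ keeps its sign and remains at least of order $p$ in size. Afterwards $|y|$ grows at rate at least $1/2$ whenever $|y|\le2$. Since $p\ge1/n$ and $\ell\ge\log^2n$, we get $|y|\ge1$ at $z=3\ell$. This remains true through the delay zone, where $y'=y+o(1)$ at $y=\pm1$.

If $k'=1$, then $\chi(y)=0$ in the delay zone, and $z'=1+o(1)$ there. If $k'=k$, then $\chi(y)=1$, and $z'\le2m^{-2}$ on $[3\ell+1,3\ell+2]$.
\end{proof}

\subsection{Mixing time upper bound}

\begin{proposition}\label{prop:fast}
The chain with $k'=1$ mixes by flow time $Cm^2$, and $\pi(z\ge-1)=1-o(1)$.
\end{proposition}

\begin{proof}
We use $k'=1$ only through Lemma \ref{lem:stage}. By \eqref{eq:U}, $|\mathcal T(s)|\le(1-\gamma)|s|+\gamma^2m^2$. The integral equation for $\zeta$ and Gronwall's inequality give $|\zeta(\epsilon)|\le(1-\gamma\epsilon)|s|+2\epsilon\gamma^2m^2$. By Lemma \ref{lem:round},
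\[
\E|S(X_{t+1})|^2\le(1-\gamma\epsilon)\,\E|S(X_t)|^2+4\epsilon\gamma^3m^4+C\epsilon n^{-1/2}.
\]
Since $n^{-1/2}\le\gamma^3$, at flow time $\ell$ we have $\E|x_t|^2\le Cm^4$, from any starting state. So with probability $1-o(1)$, Lemma \ref{lem:track} applies from that moment on.

The curve leaves the region $z<z_1$ in time $O(\log m)$, since $U_0''=1$ to the left of $z_1-2$. By Lemma \ref{lem:stage}, it spends time $O(m^2)$ in the stage where it starts, if there is one, and time $O(\ell)$ in each later stage. After $z=-1$ it satisfies $z'=-z+o(1)$. Hence there is a deterministic $u_0\le Cm^2$ such that, with probability $1-o(1)$, every intermediate state between flow times $u_0$ and $u_0+m$ has $z\ge-3/4$. In that region the updates agree with those for $\Psi_0(s)=\frac{1-\gamma}2|s|^2$.

It remains to couple two copies of the $\Psi_0$ chain within flow time $m$. Use the same vertices and the same uniform variables, and condition on the sequence of vertices. After an update at $v$, the probability of disagreement at $v$ is at most $1-\gamma$ times the largest such probability before the update. So this maximum never increases, and it shrinks by a factor $1-\gamma$ over any period in which every vertex is updated. A period of $\lceil5\epsilon^{-1}\log n\rceil$ rounds misses some vertex with probability at most $n^{-4}$. Flow time $m$ contains between $cm/(\gamma\log n)$ and $n$ such periods. The copies therefore fail to meet with probability at most $ne^{-cm/\log n}+n^{-3}=o(1)$. Both claims follow.
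\end{proof}

\subsection{Mixing time lower bound}

\begin{proof}[Proof of Theorem \ref{thm:main3}]
Start the scan of length $k$ with $x_0$ within $o(1)$ of $(z_1-1/2,0)$. By Lemmas \ref{lem:track} and \ref{lem:stage}, with probability $1-o(1)$ it needs flow time at least $m^2/2$ for each of the $m$ stages. So it still has $z<-2$ at flow time $m^3/3$. By Proposition \ref{prop:fast}, it has not mixed by then. Counting updates, we obtain
\[
k\,\tmix^{(k)}\ge cm^3n/\gamma,\qquad\tmix^{(1)}\le Cm^2n/\gamma .
\]
The ratio is at least $cm\ge n^{\delta/30}$ for large $n$.

For the second measure, replace $\chi(y)$ by $\chi(-y)$. This exchanges the roles of $k'=1$ and $k'=k$ in Lemma \ref{lem:stage}, and the rest of the proof is unchanged.
\end{proof}

\section{Appendix: proof of Lemma \ref{lem:harnack}}

We change the final spin at a vertex by inserting one update into the history of the chain. The cost depends on how often the interacting vertices were updated. The main point is that these numbers have bounded mean, even after conditioning on an arbitrary final configuration.

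Let $L=\lceil16(B+3)/b\rceil$ and $1\le r\le(L+1)n$. Let $(Z_i)_{i\le r}$ be either the intermediate states of the scan, or a chain whose steps use kernels $K_s$. In both cases we start from a fixed configuration $\sigma_0$.

Each step can be declared \emph{void}, independently with probability $b/2$, in which case it does nothing. Otherwise it has an \emph{entry} $(v,a)$, which sets the spin at $v$ to $a$. A \emph{history} $\mathsf h$ lists the voids and entries of the $r$ steps. Its probability $p(\mathsf h)$ contains a factor $b/2$ for each void. The other factors are as follows, where $\xi$ is the configuration just before the entry.
\begin{itemize}[leftmargin=*]
\item For the scan, the entries in a round have distinct vertices. A round with $i$ entries contributes $1/[n(n-1)\cdots(n-i+1)]$. Each entry contributes a further factor $\pi_v(a\mid\xi)-\frac b21_{\{a=\xi(v)\}}$, which lies in $[b/2,1]$.
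\item For a step with kernel $K_s$, an entry contributes $\frac{\pi_v(a\mid\xi)}{n-j}-\frac1n\big(\frac b2+\frac j{n-j}\big)1_{\{a=\xi(v)\}}$, which lies in $[\frac b{4n},\frac2n]$.
\end{itemize}
Let $\mathcal B_r$ be the event that fewer than $br/4$ steps are void. Chernoff's bound gives $\PP(\mathcal B_r)\le e^{-br/16}$.

\begin{proposition}\label{prop:insert}
For all $\sigma\sim\tau$,
\[
\PP(Z_r=\sigma)\le C\,\frac nr\,\PP(Z_r=\tau)+2\,\PP(Z_r=\sigma,\ \mathcal B_r).
\]
\end{proposition}

\begin{proof}
We may assume $\PP(Z_r=\sigma)>0$. Let $N_v$ be the number of entries at $v$, and put $\Lambda_w=\sum_vJ_{wv}N_v$. For a vertex $w$, let $\bar{\mathsf h}$ be the history obtained from $\mathsf h$ by turning all entries at $w$ into voids. It determines $\Lambda_w$ and the evolution of all spins other than the one at $w$. Changing the spin at $w$ multiplies the factor of an entry at $v\ne w$ by at most $e^{CJ_{vw}}$. Hence
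\[
(c/n)^{N_w}e^{-C\Lambda_w}\le\frac{p(\mathsf h)}{p(\bar{\mathsf h})}\le(C/n)^{N_w}e^{C\Lambda_w}.
\]

Fix $\bar{\mathsf h}$, and let $M\le(L+1)n$ be its number of voids. The histories with this $\bar{\mathsf h}$ and $N_w=i$ have total probability at most $\frac{(CM/n)^i}{i!}e^{C\Lambda_w}p(\bar{\mathsf h})$. Let $\mathcal Z_a$ be the total probability of the histories with this $\bar{\mathsf h}$ whose final spin at $w$ is $a$. A single entry $(w,a)$ can be placed in any of the $M$ voids. So for every $a\in\Sigma$,
\begin{equation}\label{eq:Z}
c\,\frac Mn\,e^{-C\Lambda_w}p(\bar{\mathsf h})\le\mathcal Z_a\le Ce^{C\Lambda_w}p(\bar{\mathsf h}).
\end{equation}
It follows that there is $C_1=C_1(B)$ with
\[
\PP(N_w=i\mid\bar{\mathsf h},Z_r)\le\frac{C_1^i}{i!}\,e^{C_1\Lambda_w}\qquad\text{for all }i\ge0 .
\]
This is trivial for $i=0$, and also for $M=0$, which forces $N_w=0$. For any $\lambda>0$, Jensen's inequality now gives
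\[
\E[N_w\mid\bar{\mathsf h},Z_r]\le\frac1\lambda\log\E[e^{\lambda N_w}\mid\bar{\mathsf h},Z_r]\le\frac{C_1\Lambda_w+C_1e^\lambda}{\lambda}.
\]
Choose $\lambda=2BC_1$. The finite number $\nu=\max_w\E[N_w\mid Z_r=\sigma]$ then satisfies $\nu\le\nu/2+C$. Therefore $\E[\Lambda_w\mid Z_r=\sigma]\le C_2$ for all $w$, where $C_2=C_2(B)$.

Now choose $w$ with $\tau\in[\sigma]_w$. If $\PP(\mathcal B_r\mid Z_r=\sigma)\ge1/2$, the proposition is immediate. Otherwise, given $Z_r=\sigma$, we have $M\ge br/4$ and $\Lambda_w\le4C_2$ with probability at least $1/4$. By \eqref{eq:Z},
\[
\frac{\PP(Z_r=\tau)}{\PP(Z_r=\sigma)}\ge\E\Big[\frac{\mathcal Z_{\tau(w)}}{\mathcal Z_{\sigma(w)}}\,\Big|\,Z_r=\sigma\Big]\ge c\,\frac rn .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:harnack}]
For (ii), apply Proposition \ref{prop:insert} to the scan, divide by $\pi(\sigma)$, and set $\rho_s(\sigma)=2\PP(Y_s=\sigma,\mathcal B_s)/\pi(\sigma)$.

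For (i), suppose first that $Ln\le s\le(L+1)n$. The first $n$ updates of the scan use distinct vertices with probability at least $n!/n^n\ge e^{-n}$. Given any sequence of vertices that contains all of $V$, the last update at each $v$ produces $\sigma(v)$ with conditional probability at least $b$. Hence $\PP(Y_s=\sigma)\ge(b/e)^n\ge4e^{-bs/16}$, by the choice of $L$. The last term in Proposition \ref{prop:insert} can thus be absorbed into the left side, uniformly in $\sigma_0$. For larger $s$, condition on the state at the start of a round that lies between $s-(L+1)n$ and $s-Ln$, and average.

For (iii), apply Proposition \ref{prop:insert} to the kernels of $\cK$. Multiply by $\pi(\sigma_0)f(\sigma_0)$ and sum over $\sigma_0$. Since $\cK$ is reversible,
\[
\pi(\sigma)\,\cK f(\sigma)\le C\frac nr\,\pi(\tau)\,\cK f(\tau)+2\,\PP_\pi(Z_r=\sigma,\ \mathcal B_r).
\]
A step that is conditioned not to be void has kernel $(K_s-\frac b2I)/(1-\frac b2)$, which preserves $\pi$. So the last probability equals $\pi(\sigma)\PP(\mathcal B_r)$. Dividing by $\pi(\sigma)$ completes the proof.
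\end{proof}

\begin{thebibliography}{HDMR16}

\bibitem[BGL14]{BGL14} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem[BR26a]{BR26a} A. Blanca and M. T. Rafid, Mixing and cutoff for the systematic scan dynamics of the mean-field ferromagnetic Potts model, arXiv:2607.09841.

\bibitem[BR26b]{BR26b} A. Blanca and M. T. Rafid, Optimal mixing of the systematic scan dynamics via approximate tensorization of entropy, arXiv:2609.05750.

\bibitem[BRS16]{BRS16} V. I. Bogachev, M. R\"ockner and S. V. Shaposhnikov, Distances between transition probabilities of diffusions and applications to nonlinear Fokker--Planck--Kolmogorov equations, \emph{J. Funct. Anal.} 271 (2016).

\bibitem[CS13]{CS13} G.-Y. Chen and L. Saloff-Coste, Comparison of cutoffs between lazy walks and Markovian semigroups, \emph{J. Appl. Probab.} 50 (2013).

\bibitem[DGJ08]{DGJ08} M. Dyer, L. A. Goldberg and M. Jerrum, Dobrushin conditions and systematic scan, \emph{Combin. Probab. Comput.} 17 (2008).

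\bibitem[DLP09]{DLP09} J. Ding, E. Lubetzky and Y. Peres, Censored Glauber dynamics for the mean field Ising model, \emph{J. Stat. Phys.} 137 (2009).

\bibitem[DP13]{DP13} J. Ding and Y. Peres, Sensitivity of mixing times, \emph{Electron. Commun. Probab.} 18 (2013).

\bibitem[GM24]{GM24} J. Gaitonde and E. Mossel, Comparison theorems for the mixing times of systematic and random scan dynamics, arXiv:2410.11136.

\bibitem[HDMR16]{HDMR16} B. He, C. De Sa, I. Mitliagkas and C. R\'e, Scan order in Gibbs sampling: models in which it matters and bounds on how much, \emph{Adv. Neural Inf. Process. Syst.} 29 (2016).

\bibitem[HLW06]{HLW06} E. Hairer, C. Lubich and G. Wanner, \emph{Geometric Numerical Integration}, 2nd ed., Springer, 2006.

\bibitem[HP18]{HP18} J. Hermon and Y. Peres, On sensitivity of mixing times and cutoff, \emph{Electron. J. Probab.} 23 (2018).

\bibitem[Jeo23]{Jeo23} S. Jeon, Randomized systematic scan dynamics on the mean-field Ising model, arXiv:2307.10127.

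\bibitem[LLP10]{LLP10} D. A. Levin, M. J. Luczak and Y. Peres, Glauber dynamics for the mean-field Ising model: cut-off, critical power law, and metastability, \emph{Probab. Theory Related Fields} 146 (2010).

\bibitem[LP17]{LP17} D. A. Levin and Y. Peres, \emph{Markov Chains and Mixing Times}, 2nd ed., Amer. Math. Soc., 2017.

\bibitem[LS16]{LS16} E. Lubetzky and A. Sly, Information percolation and cutoff for the stochastic Ising model, \emph{J. Amer. Math. Soc.} 29 (2016).

\bibitem[LSZ26]{LSZ26} N. Lin, A. Smith and Y. Q. Zhao, Second-order perturbation bounds for Gibbs samplers under strong spatial mixing, arXiv:2609.13495.

\bibitem[Mit05]{Mit05} A. Yu. Mitrophanov, Sensitivity and convergence of uniformly ergodic Markov chains, \emph{J. Appl. Probab.} 42 (2005).

\bibitem[PW13]{PW13} Y. Peres and P. Winkler, Can extra updates delay mixing?, \emph{Comm. Math. Phys.} 323 (2013).

\bibitem[RR15]{RR15} G. O. Roberts and J. S. Rosenthal, Surprising convergence properties of some simple Gibbs samplers under various scans, \emph{Int. J. Stat. Probab.} 5 (2015).

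\bibitem[SDBD21]{SDBD21} S. L. Smith, B. Dherin, D. G. T. Barrett and S. De, On the origin of implicit regularization in stochastic gradient descent, \emph{Int. Conf. Learning Representations}, 2021.

\bibitem[Yau91]{Yau91} H.-T. Yau, Relative entropy and hydrodynamics of Ginzburg--Landau models, \emph{Lett. Math. Phys.} 22 (1991).

\end{thebibliography}

\end{document}
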